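# AN ASYMMETRIC LAW OF THE ITERATED LOGARITHM FOR GOOD'S ESTIMATOR OF SAMPLE COVERAGE

Claude

*Autonomous unpublished manuscript*

A fixed population of infinitely many species is sampled sequentially. Let $s_n/n$ be the asymptotic standard error of Good's estimator of the unobserved probability. When $s_n\ge \log n/(\log\log n)^\gamma$ for some $\gamma<3/2$, we determine the almost sure upper and lower limits of the normalized error, with no regularity assumption on the population. The two can differ in size, and their values give, in this range, a necessary and sufficient condition for the law of the iterated logarithm. The law holds whenever $\liminf s_n^2\log\log n/(\log n)^2\ge 1/2$, and $1/2$ is best possible. Asymptotic normality implies the law when $s_n\ge\exp\{-O(\sqrt{\log\log n})\}\log n$, and this rate is also best possible.

*Key words and phrases.* Sample coverage, Turing's formula, law of the iterated logarithm, Lindeberg condition.

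**1. Introduction.** Individuals are drawn independently, one at a time, from a population in which species $i\ge1$ has probability $p_i>0$. Let $X_i(n)$ count the members of species $i$ among the first $n$ draws. The unobserved probability, the frequency counts and the estimator of Good [11] are

$$Q_n=\sum_i p_iI\{X_i(n)=0\},\qquad F_j(n)=\sum_iI\{X_i(n)=j\},\qquad \widehat Q_n=F_1(n)/n. \tag{1.1}$$

Following Esty [8], standardize the error as

$$Z_n=\frac{n(\widehat Q_n-Q_n)}{\{EF_1(n)(1-EF_1(n)/n)+2EF_2(n)\}^{1/2}}. \tag{1.2}$$

Write $\widehat Z_n$ for the studentized version, in which $F_j(n)$ replaces $EF_j(n)$, and put

$$s_t^2=\sum_i tp_i(1+tp_i)e^{-tp_i},\qquad a_t=(2\log\log t)^{1/2}. \tag{1.3}$$

For a fixed population, Theorem 1 of Zhang and Zhang [15] says that $Z_n$ converges in law to $N(0,1)$ if and only if $s_n\to\infty$ and

$$s_n^{-2}\sum_i(np_i)^2e^{-np_i}I\{np_i>\eta s_n\}\to0\qquad\forall\eta>0. \tag{1.4}$$

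They note that this Lindeberg condition is automatic when $s_n/\log n\to\infty$.

These results concern one sample size at a time, whereas coverage is often monitored as the sample grows. We ask whether (1.4) controls the error along the whole sampling path, and what replaces the threshold $\log n$ there. That is, when do we have the law of the iterated logarithm (LIL)

$$\limsup_n Z_n/a_n=1,\qquad \liminf_n Z_n/a_n=-1\qquad\text{a.s.}? \tag{1.5}$$

Gao [10] proved moderate deviation principles for $\widehat Q_n$, and Chang and Grabchak [5] extended [15] to Turing estimators of higher order. Ben-Hamou, Boucheron and Ohannessian [2] bounded both tails of the Poissonized error, with the true variance on the right and a larger variance factor on the left. Chebunin and Zuyev [6] obtained a functional central limit theorem for $Q_n$ under regular variation. The closest almost sure results are the LILs for occupancy counts of Buraczewski, Iksanov and Kotelnikova [4] and of Iksanov and Kotelnikova [12]. These assume regular variation or a de Haan condition. They concern sums of indicators, and their limits are symmetric. The summands of $n(\widehat Q_n-Q_n)$ are unbounded below, and we know of no earlier LIL for it, even for power laws.

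We find that the two halves of (1.5) behave differently. The first holds as soon as $s_n$ exceeds a positive power of $\log n$. The second, which guards against overstating the coverage, can be destroyed by single species that are discovered late. We compute the lower limit when $s_n\ge\log n/(\log\log n)^\gamma$ with $\gamma<3/2$, and deduce that the exact threshold for (1.5) to hold in every population is $\log n/a_n$. We also find how fast $s_n$ must grow for (1.4) to imply (1.5). In general, neither implies the other.

Section 2 states and proves the theorems. Section 3 gives examples, including those that establish sharpness. The lemmas are proved in the Appendix.

**2. Main results and proofs.**

2.1. *Main results.* Growth conditions are required only for large $n$. Define

$$J(b)=\int_{16}^\infty\sum_i p_ie^{-tp_i}I\{tp_i>b\,a_ts_t\}\,dt,\qquad \beta=\inf\{b>0:J(b)<\infty\}, \tag{2.1}$$

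with $\inf\emptyset=\infty$. Say that random variables $\xi_n$ *obey Kolmogorov's test* if, for every nondecreasing sequence $\varphi_n\ge1$, the probability $P\{\xi_n>\varphi_n\text{ i.o.}\}$ is 0 or 1 according as

$$\sum_n n^{-1}\varphi_ne^{-\varphi_n^2/2} \tag{2.2}$$

converges or diverges. This is the classical refinement of the LIL for a standardized simple random walk [7, 9].

THEOREM 1. *Suppose that*

$$s_n\ge \log n/(\log\log n)^\gamma\qquad\text{for some }\gamma<3/2. \tag{2.3}$$

*Then*

$$\limsup_n Z_n/a_n=1,\qquad \liminf_n Z_n/a_n=-\max(1,\beta)\qquad\text{a.s.} \tag{2.4}$$

*Thus (1.5) holds if and only if $J(b)<\infty$ for all $b>1$. If $\beta<1$, both $Z_n$ and $-Z_n$ obey Kolmogorov's test.*

COROLLARY 1. *Let $\kappa=\limsup_n\log n/(a_ns_n)$ be finite. Then (2.4) holds with $\beta\le\kappa$. For every $\kappa\in(0,\infty)$, some population has $\beta=\kappa$. In particular, (1.5) holds whenever*

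$$\liminf_n\frac{s_n^2\log\log n}{(\log n)^2}\ge\frac12,$$

*and no smaller constant suffices.*

REMARK 1. The proof identifies $\beta$ as the almost sure upper limit of $n\max\{p_i:X_i(n)=0\}/(a_ns_n)$. Under (2.3), therefore, only a single unobserved species can violate the LIL. At $\gamma=3/2$ a pair of species can do so, and (2.4) may fail (Example 3).

THEOREM 2. (i) *Suppose that $Z_n$ converges in law to $N(0,1)$ and that*

$$s_n\ge e^{-Ka_n}\log n\qquad\text{for some constant }K. \tag{2.5}$$

*Then both $Z_n$ and $-Z_n$ obey Kolmogorov's test, so that (1.5) holds.*

(ii) *For every sequence $K_n\to\infty$, there is a population with $s_n\ge e^{-K_na_n}\log n$ for which $Z_n$ converges in law to $N(0,1)$ but $\liminf_nZ_n/a_n=-\infty$ a.s.*

Both theorems rest on the following result.

THEOREM 3. *Suppose that*

$$s_n\ge(\log n)^\varepsilon\qquad\text{for some }\varepsilon\in(0,1). \tag{2.6}$$

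*Then $Z_n$ obeys Kolmogorov's test, and $-Z_n$ obeys its divergent half. If also $s_n=O(s_{2n})$, then $-Z_n$ obeys the whole test.*

REMARK 2. All the almost sure conclusions also hold for $\widehat Z_n$, by Lemma 3 below. When both signs obey the test, Esty's interval with critical value $\varphi_n$ therefore contains $Q_n$ for all large $n$, almost surely, if and only if (2.2) converges.

REMARK 3. Under (2.6) alone, we prove only that the lower limit in (2.4) is at most $-1$. Populations that violate (2.6), such as the geometric, are not treated.

2.2. *Poissonization and proofs of theorems.* We use Poissonization, as in [13, 15], together with the classical tools of exponential tilting, chaining and second moments. The inequalities of Bernstein and Rosenthal may be found in [14].

Condition (2.6), which follows from either (2.3) or (2.5), is assumed throughout. Estimates are asserted for large times. The positive constants $c,C$ may depend on the population and on fixed parameters.

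Put $\mu_k(t)=\sum_i(tp_i)^ke^{-tp_i}$ and $q(t)=\mu_1(t)/t$. Then $q(t)\downarrow0$, and $s_t^2/t$ is decreasing and at most 1. Species with $tp_i>20\log t$ contribute $O(1/t)$ to $\mu_k(t)$ for $1\le k\le8$. Hence $s_t\sim s_{\lfloor t\rfloor}$, so (1.4) and the growth conditions extend to real $t$, the latter up to a factor $1+o(1)$.

Let $N_t$ be a unit rate Poisson process independent of the draws. The $\Pi_i(t)=X_i(N_t)$ are independent Poisson processes with rates $p_i$. Define

$$\begin{gathered}Y_i(t)=I\{\Pi_i(t)=1\}-tp_iI\{\Pi_i(t)=0\},\qquad \zeta_t=\sum_iY_i(t),\\ W_t=\zeta_t-q(t)(N_t-t),\qquad \sigma_t^2=\mu_1(t)\{1-q(t)\}+\mu_2(t).\end{gathered}\tag{2.7}$$

The $Y_i(t)$ are centered, $\operatorname{Var}\zeta_t=s_t^2$ and $\sigma_t\sim s_t$. Since $q(t)\sqrt t\le\sqrt{q(t)}\,s_t$, the LIL for $N_t$ gives

$$W_t=\zeta_t+o(a_ts_t)\qquad\text{a.s.} \tag{2.8}$$

We measure time by the *clock* $\tau(t)=\log(t/\sigma_t)$, which lies between $\frac12\log t$ and $\log t$.

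LEMMA 1. *We have $\operatorname{Var}W_t=\sigma_t^2$ and, for large $u\le t$,*

$$t\tau'(t)\ge\frac14+\frac{\mu_3(t)}{2\sigma_t^2},\qquad 0\le\operatorname{Corr}(W_u,W_t)\le e^{\tau(u)-\tau(t)}.$$

Let $e_m=\exp(e^m)$, and call $[e_m,e_{m+1}]$ *epoch $m$*. On it, $a_t^2=2m+O(1)$. Its clock length lies between $(e/2-1)e^m$ and $e^{m+1}$. Divide it into *blocks* of equal clock length between $1/m$ and $2/m$. Their number is of order $me^m$.

For a block $[u,v]$, write

$$\sigma=\sigma_u,\qquad \ell=\log\sigma,\qquad L=\sigma/\ell^{11}.$$

By (2.6), $\ell\ge\varepsilon m/2$ and $L\ge e^{\varepsilon m/2}$. Thus bounds of the form $m^Ce^{-cL}$ are summable over all blocks of all epochs. By Lemma 1, for $u\le t'\le t\le v$,

$$\frac tu,\ \frac{\sigma_t}{\sigma}=1+O(1/m),\qquad \int_{t'}^t(\mu_1+\mu_2+\mu_3)(w)\frac{dw}w\le C\sigma^2\{\tau(t)-\tau(t')\}. \tag{2.9}$$

Call species $i$ *heavy* for the block if $up_i>L$. On the block, decompose

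$$W_t=V_t+R_t,\qquad R_t=\sum_{i\text{ heavy}}Y_i(t).$$

Call the block *regular* if $s_{u/2}\le e^{L/8}$, and *irregular* otherwise. The reason for this definition is the elementary bound

$$\sum_i(tp_i)^2e^{-tp_i}I\{tp_i>H\}\le4e^{-H/2}s_{t/2}^2. \tag{2.10}$$

Cut each irregular block into $\lceil\ell^{11}\rceil$ cells of equal clock length, and call their endpoints *grid points*. Below, "eventually" means almost surely for all large $m$.

LEMMA 2. (i) *For a regular block,*

$$P\{\Pi_i(u)\le1\text{ for some heavy }i\}+\operatorname{Var}R_u\le Ce^{-L/4}.$$

*In particular, $R_t$ eventually vanishes on regular blocks.*

(ii) *Epoch $m$ has at most $Cm^{24}e^m/\underline\sigma_m$ irregular blocks and grid points, where $\underline\sigma_m$ is the minimum of $\sigma_t$ over the epoch.*

(iii) *Eventually, for every cell $[t',t'']$ of an irregular block, every $t$ in the cell and every set $\mathcal A$ of heavy species,*

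$$\sum_{\mathcal A}Y_i(t')-\sigma\le\sum_{\mathcal A}Y_i(t)\le\sum_{\mathcal A}Y_i(t'')+\sigma.$$

LEMMA 3. *Eventually, throughout epoch $m$, both $Z_{N_t}$ and $\widehat Z_{N_t}$ are within $Cm^{-1}(1+|W_t|/\sigma_t)$ of $W_t/\sigma_t$.*

Write $\psi(y)=y^{-1}e^{-y^2/2}$.

LEMMA 4. *Let $S=\sum_iU_i$ be a sum of independent centered vectors in $\mathbb R^d$, $d\in\{1,2\}$, with*

$$\sum_iE|U_i|^3e^{2y|U_i|}\le K_0y^{-3},\qquad \|\operatorname{Cov}S-I_d\|\le K_0y^{-2}.$$

*For large $y$ and all $z\ge0$, with constants depending only on $K_0$,*

$$P\{\text{all coordinates of }S\text{ exceed }y+z\}\le C\psi(y)^de^{-yz}.$$

*If $d=1$, then also $P\{S>y\}\ge c\psi(y)$. For $d=1$, the upper bound remains true when the covariance condition is weakened to $\operatorname{Var}S\le1+K_0y^{-2}$.*

LEMMA 5. (i) *For each epoch there is one family of independent Poisson processes such that, on each of its blocks, $V_t/\sigma=\sum_iU_i(t)$, where $U_i(t)$ is a centered function of the $i$th process and*

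$$\sum_iE|U_i(t)|^3\exp\{\ell^{11}|U_i(t)|\}\le C\ell^{-11}.$$

(ii) *Fix $M\ge1$ and $\eta>0$. For every block of epoch $m$ and $\eta\sqrt m\le y\le3\sqrt m$,*

$$P\Big\{|V_u|+M\sup_{u\le t\le v}|V_t-V_u|>y\sigma\Big\}\le C\psi(y).$$

We need one further inequality. Since $Y_i(t)\le1$, any subsum of $\zeta_t$ has moment generating function at most $\exp\{s_t^2(e^\theta-1-\theta)\}$ at $\theta>0$. Take $\theta=ba_t/s_t$ with $b>0$ fixed. For $t$ in epoch $m$ and any set $\mathcal A$ of species, this gives

$$P\Big\{\sum_{\mathcal A}Y_i(t)>b\,a_ts_t\Big\}\le e^{-(b^2+o(1))m}. \tag{2.11}$$

PROOF OF THEOREM 3. Put $y_m=\varphi_{\lceil e_m\rceil}$. By monotonicity, (2.2) converges if and only if

$$\sum_me^my_me^{-y_m^2/2}<\infty. \tag{2.12}$$

Eventually $y_{m-1}\le\varphi_{N_t}\le y_{m+2}$ on epoch $m$.

If (2.12) holds, then $y_m\ge\sqrt{2m}$ for large $m$, and we may lower $y_m$ to $\min(y_m,2\sqrt m)$. If it fails, we may discard the indices with $y_m>2\sqrt m$ and raise the other $y_m$ to at least $\sqrt m$. After these changes, (2.12) is unaffected by shifting the index or by adding $O(m^{-1/2})$ to $y_m$. By Lemma 3 and (2.9), it therefore suffices to decide whether $\pm W_t/\sigma$ exceeds $y_m$ in infinitely many epochs $m$, for arbitrary levels $y_m\in[\sqrt m/2,3\sqrt m]$.

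Case 1. The series converges. Lemmas 2(i) and 5(ii), summed over blocks, show that eventually

$$|W_t|\le y_m\sigma\qquad\text{on all regular blocks of epoch }m. \tag{2.13}$$

Next use Lemma 5(ii) with $y=2\sqrt m$ and $M$ arbitrarily large. It shows that the oscillation of $V$ over a block is $o(a_u\sigma)$ a.s. By Lemma 2(iii) and (2.8), on an irregular block $W_t\le\zeta_{t''}+o(a_t\sigma)$, where $t''$ is the next grid point. There are at most $Cm^{24}e^{(1-\varepsilon)m}$ grid points. Hence (2.11), with $b^2=1-\varepsilon/2$, gives eventually

$$W_t\le(b+o(1))a_t\sigma<y_m\sigma$$

on irregular blocks. This proves the convergent half for $Z_n$.

In view of (2.13), the convergent half for $-Z_n$ follows whenever

$$\text{eventually }W_t\ge-b\,a_t\sigma\text{ on irregular blocks, for some }b<1. \tag{2.14}$$

If $s_n=O(s_{2n})$, there are only finitely many irregular blocks, so (2.14) holds.

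Case 2. The series diverges. The following argument applies equally to $W$ and $-W$. Let $u_1<u_2<\cdots$ be the left endpoints of the regular blocks of epoch $m$. By Lemma 2(ii), their number is of order $me^m$. Let $S_k=V_{u_k}/\sigma_{u_k}$, where $V$ is defined by the block starting at $u_k$. Lemmas 1 and 2(i) give

$$\operatorname{Var}S_k=1+O(m^{-2}),\qquad|\operatorname{Cov}(S_j,S_k)|\le e^{-|j-k|/m}+O(m^{-2}).$$

Put $y=y_m$ and $E_k=\{S_k>y\}$. Lemma 5(i) supplies the moment condition of Lemma 4. Thus $P(E_k)\asymp\psi(y)$, and $P(E_j\cap E_k)\le C\psi(y)^2$ when $|j-k|\ge m\log m$.

For the other pairs $j\ne k$, the variance of $(S_j+S_k)/2$ is at most $\rho^2=1-c\min(|j-k|,m)/m$, where $c$ is small enough that $\rho\ge1/2$. Apply Lemma 4 to $(S_j+S_k)/(2\rho)$ with $z=y/\rho-y$ to get

$$P(E_j\cap E_k)\le C\psi(y)e^{-c\min(|j-k|,m)}.$$

Hence $\nu=\sum_kI(E_k)$ satisfies $E\nu^2\le C\{E\nu+(E\nu)^2\}$. By the Cauchy–Schwarz inequality,

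$$P\{\nu>0\}\ge c\min(1,e^my_me^{-y_m^2/2}).$$

By Lemma 2(i), the probabilities of the events $\{\max_kW_{u_k}/\sigma_{u_k}>y_m\}$ therefore have an infinite sum.

To obtain independence, replace the Poisson sample on $[0,e_{m-1}]$ by an independent copy, using a new copy for each $m$. Call the resulting process on epoch $m$ $W^\circ$. It has the law of $W$ there, and the processes for epochs of the same parity are independent.

The term $Y_i(u)$ changes only if species $i$ occurs in one of the two initial segments. The expectation of $|Y_i(u)|$ on this event is at most $e_{m-1}p_i(1+2up_i)e^{-up_i}$. Summing over $i$ and including the term $q(u)N_u$, we find

$$E|W_u-W_u^\circ|\le Ce_{m-1}\sigma_u^2/u\le C\sigma_ue_m^{-1/8},$$

since $\sigma_u\le\sqrt u$ and $1/2-1/e>1/8$. So eventually $\max_k|W_{u_k}-W^\circ_{u_k}|/\sigma_{u_k}\le1/m$. The second Borel–Cantelli lemma, applied to $W^\circ$ along one parity at the levels $y_m+1/m$, completes the proof. □

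PROOF OF THEOREM 1. Let $p_t^*=\max\{p_i:\Pi_i(t)=0\}$. We first show that

$$\limsup_t\,tp_t^*/(a_ts_t)=\beta\qquad\text{a.s.} \tag{2.15}$$

The function $t/(a_ts_t)$ increases to infinity on $[16,\infty)$. With $T_i(b)=\inf\{t\ge16:tp_i>ba_ts_t\}$, it follows that

$$J(b)=\sum_ie^{-p_iT_i(b)}=\sum_iP\{\Pi_i(T_i(b))=0\}. \tag{2.16}$$

These events are independent, $T_i(b)\to\infty$, and every species is observed at some time. The two Borel–Cantelli lemmas give (2.15).

The main step is to prove that, almost surely,

$$W_t=-tp_t^*+o(a_t\sigma)\qquad\text{on irregular blocks}. \tag{2.17}$$

We may assume $\gamma\ge1$. By (2.3) and Lemma 2(ii), epoch $m$ has $O(m^{26})$ irregular blocks and grid points. Lemma 5(ii), with $y=\eta\sqrt m$ and $\eta$ arbitrarily small, shows that $V_t=o(a_t\sigma)$ on these blocks.

Fix $\delta>0$ with $\gamma+5\delta<3/2$. Put $H=\sigma m^{1/2-\delta}$, and call a species *huge* for the block if $up_i>H$.

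For heavy species that are not huge, $|Y_i(t)|\le2H$. By Bernstein's inequality, their sum at a grid point exceeds $\eta\sqrt m\,\sigma$ in absolute value with probability at most $2\exp(-cm^\delta)$. With Lemma 2(iii), this shows that their sum is $o(a_t\sigma)$ throughout the irregular blocks.

The number of huge species with $\Pi_i(u)\le1$ is a sum of independent indicators with mean at most $2\mu_2(u)/H=o(\sigma)$. By Chernoff's bound it is eventually at most $\sigma$, so huge singletons are negligible. If no huge species is unobserved, then $tp_t^*\le2H=o(a_t\sigma)$. Thus (2.17) follows once we show that, eventually, no block starts with two unobserved huge species.

For a block of epoch $m$, let its *checkpoint* $w\le u$ be given by $\tau(w)=\lfloor\tau(u)\rfloor$. By Lemma 1, $u/w\le e^4$. A huge species unobserved at $u$ is also unobserved at $w$, and it satisfies

$$wp_i>H_w:=\sigma_wm^{1/2-\delta}/e.$$

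The probability that two species have both properties is at most $\nu_w^2$, where

$$\nu_w=\sum_ie^{-wp_i}I\{wp_i>H_w\}\le\mu_2(w)/H_w^2\le Cm^{-1+2\delta}.$$

If $s_{w/2}\le e^{H_w/8}$, then (2.10) gives $\nu_w\le4e^{-H_w/4}$, which is summable.

We count the remaining checkpoints. Each has $\tau(w)-\tau(w/2)\ge H_w/9$. If it lies in $[2^h,2^{h+1}]$, the clock therefore advances by at least $ce^mm^{1/2-\delta-\gamma}$ on $[2^{h-1},2^{h+1}]$. The total clock length available is $O(e^m)$, so at most $Cm^{\gamma-1/2+\delta}$ dyadic intervals contain such checkpoints.

Moreover, $e^{H_w/8}<s_{w/2}\le\sqrt w$ and (2.3) give $ce^mm^{-\gamma}\le\sigma_w\le Ce^m$. Within one dyadic interval, the integer $\tau(w)=\log w-\log\sigma_w$ can thus take only $O(\log m)$ values. The sum of $\nu_w^2$ over the remaining checkpoints of epoch $m$ is consequently at most

$$Cm^{\gamma-5/2+5\delta}\log m.$$

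This is summable in $m$, and (2.17) follows.

On regular blocks, $tp_t^*\le2L$ eventually by Lemma 2(i), and $|W_t|\le(1+o(1))a_t\sigma$ by (2.13). Together with (2.15) and (2.17), this gives

$$\beta\le\limsup_t\frac{-W_t}{a_t\sigma_t}\le\max(1,\beta).$$

Lemma 3 transfers these bounds to $-Z_n/a_n$. Theorem 3 shows that this upper limit is at least 1, and that $\limsup Z_n/a_n=1$. This proves (2.4). If $\beta<1$, then (2.15) and (2.17) give (2.14). □

PROOF OF COROLLARY 1. Finiteness of $\kappa$ implies (2.3). If $b>\kappa$, then $ba_ts_t\ge(1+\eta)\log t$ for some $\eta>0$ and all large $t$. The integrand of $J(b)$ is then at most $t^{-1-\eta}$, so $\beta\le\kappa$. Example 2 attains equality. □

PROOF OF THEOREM 2. Part (ii) is Example 4. In part (i), (1.4) holds by the theorem of [15]. We claim that, for each fixed $M$ and all large $t$,

$$s_{t(1-M/s_t)}\le2s_t. \tag{2.18}$$

Otherwise, by continuity, $s_w=2s_t$ for some $w\in[t(1-M/s_t),t]$. Choose $\eta>0$ with $4M\eta<\log2$. By (1.4), the species with $wp_i\le\eta s_w$ account for at least half of $s_w^2$. For these species, $(t-w)p_i\le4M\eta$. Hence $s_t^2\ge e^{-4M\eta}s_w^2/2>s_t^2$, a contradiction.

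Put $\theta=M/s_t$. From $e^x-1-x\le x^2e^{\max(x,0)}/2$ and (2.18),

$$\log Ee^{-\theta R_t}\le\frac{\theta^2}2\sum_itp_i(1+tp_i)e^{-(1-\theta)tp_i}\le CM^2.$$

Thus $P\{R_t<-\eta a_ts_t\}\le\exp(CM^2-M\eta a_t)$ for every $\eta>0$.

By (2.5) and Lemma 2(ii), epoch $m$ has at most $e^{C\sqrt m}$ irregular blocks and grid points, with $C$ independent of $M$. Taking $M$ large and using Lemma 2(iii), we obtain $R_t\ge-o(a_t\sigma)$ on irregular blocks. Lemma 5(ii), with $y=\eta\sqrt m$, again gives $V_t=o(a_t\sigma)$ there. Hence (2.14) holds, and Theorem 3 supplies the rest. □

**3. Examples.** The first example covers familiar populations. The other three show that the conditions of Corollary 1, Theorem 1 and Theorem 2 are sharp.

EXAMPLE 1 (*Regular tails*). If $p_i\propto i^{-b}$ with $b>1$, then $s_n^2\asymp n^{1/b}$. If $p_i\propto\exp(-i^b)$ with $0<b<1$, then $s_n^2\asymp(\log n)^{1/b-1}$. In both cases, Theorem 3 shows that $Z_n$ and $-Z_n$ obey Kolmogorov's test.

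The remaining populations consist of a smooth *base* and widely separated *clusters*. Groups of equally likely species are a standard source of counterexamples in occupancy problems; see [1, 13] and Example 3 of [15].

Given a function with $1\le g(z)\le z^2$ on $[x_0,\infty)$, the base has probabilities $e^{-x_i}$, where $\int_{x_0}^{x_i}g=2i$. Put $f(\lambda)=\lambda(1+\lambda)e^{-\lambda}$. Since $f$ has bounded variation, the base contributes

$$\frac12\int_{x_0}^\infty f(te^{-z})g(z)\,dz+O(1) \tag{3.1}$$

to $s_t^2$. As $\int_0^\infty f(\lambda)\,d\lambda/\lambda=2$, this is asymptotic to $g(\log t)$ when $g$ is regularly varying and tends to infinity. In the same way, the base contributes $O(\log^2t)$ to $\mu_3(t)$.

Cluster $k\ge k_0$ is attached to a time $t_k$. It has $M_k$ species, each with $1\le t_kp_i\le\Lambda_k$. In all three examples,

$$k^2M_k\Lambda_k\le\min(t_k/t_{k-1},\ t_{k+1}/t_k). \tag{3.2}$$

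Both $f(\lambda)$ and $\lambda^3e^{-\lambda}$ are at most $C\min(\lambda,1/\lambda)$. Hence cluster $k$ contributes $O(k^{-2})$ to $s_t^2$ and $\mu_3(t)$ unless $2t_{k-1}<t<t_{k+1}/2$. For large $x_0$ and $k_0$, the total probability is less than 1, and one further species receives the remainder.

EXAMPLE 2 (*The constant $1/2$*). Fix $\kappa\in(0,\infty)$, and take

$$g(z)=\frac{z^2}{2\kappa^2\log z},\quad t_k=e^{k!},\quad\Lambda_k=k!-2(k-1)!,\quad M_k=\Big\lceil\frac{e^{\Lambda_k}}{k\log k\log\log k}\Big\rceil.$$

Give each species of cluster $k$ probability $\Lambda_k/t_k$. At $t_k$, this cluster contributes $M_kf(\Lambda_k)=o(g(k!))$ to $s_t^2$. Thus $a_ts_t\ge(1+o(1))\kappa^{-1}\log t$, with asymptotic equality along the $t_k$. The population therefore has the prescribed $\kappa$.

For $b<\kappa$ and large $k$, the species of cluster $k$ have $T_i(b)\le t_k$. Since $\sum_kM_ke^{-\Lambda_k}=\infty$, (2.16) gives $J(b)=\infty$. Hence $\beta=\kappa$.

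Now consider the time $w_k\sim t_k$ at which $M_k\exp(-\Lambda_kw_k/t_k)=1$. There, cluster $k$ accounts for almost all of $s_{w_k}^2\sim\Lambda_k^2$, so (1.4) fails. For $\kappa<1$, both signs thus obey Kolmogorov's test although $Z_n$ does not converge to $N(0,1)$.

EXAMPLE 3 (*The exponent $3/2$*). Take

$$g(z)=\frac{2z^2}{(\log z)^3},\quad \log t_k=z_k=e^{2\sqrt k},\quad\Lambda_k=\frac{3z_k}{2\log z_k},\quad M_k=\Big\lceil\frac{e^{\Lambda_k}}{\sqrt{k\log k}}\Big\rceil,$$

again with cluster probabilities $\Lambda_k/t_k$. Condition (3.2) holds because $z_{k+1}-z_k\sim4\Lambda_k/3$. The inequality in (2.3) holds with $\gamma=3/2$. Also $s_{t_k}^2\sim g(z_k)$ and $\Lambda_k\sim\frac34a_{t_k}s_{t_k}$.

For large $k$, the species of cluster $k$ have $T_i(1)\ge5t_k/4$. All but finitely many base species have $p_iT_i(1)\ge\sqrt{x_i}$. So $J(1)<\infty$ by (2.16), and $\beta\le1$.

However, at least two species of cluster $k$ are unobserved at $t_k$ with probability asymptotic to $(2k\log k)^{-1}$. By independence, this happens infinitely often. The number of singletons in the cluster at $t_k$ has mean $o(s_{t_k})$, and so is eventually at most $s_{t_k}$. Epoch $m$ contains $O(m)$ of the times $t_k$, so by (2.11) all other species contribute at most $o(a_{t_k}s_{t_k})$ to $\zeta_{t_k}$. By (2.8) and Lemma 3, $\liminf Z_n/a_n\le-3/2$ a.s. Thus (2.4) fails.

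EXAMPLE 4 (*Normality without the LIL*). Given $K_n\to\infty$, choose $A_m\to\infty$ with $A_m^3\le\min(m^{1/4},\inf_{n\ge e_m}K_n)$. In epoch $m$, write

$$A=A_m,\qquad B=\exp(m-A^3\sqrt m),$$

and let $g=B^2$ on $[e^m,e^{m+1})$. By (3.1), $s_t\ge cB$ throughout the epoch. This gives both (2.6) and $s_n\ge e^{-K_na_n}\log n$.

Let $\Lambda$ be the power of 2 in $(A\sqrt mB/2,\ A\sqrt mB]$. Let $\log t_k$ run through an arithmetic progression of step $3\Lambda$ in $[1.5e^m,2.5e^m]$. The epoch then has at least $c\,e^{A^3\sqrt m}/(A\sqrt m)$ clusters, and at most $e^m$. For each $\lambda=1,2,4,\dots,\Lambda$, give cluster $k$ exactly $\lceil Ae^\lambda\rceil$ species of probability $\lambda/t_k$. Then (3.2) holds.

At time $xt_k$, the cluster's contribution to $\mu_j$ lies between $AG_j(x)$ and $2AG_j(x)$, where

$$G_j(x)=x^j\sum_\lambda\lambda^je^{-(x-1)\lambda}.$$

For $x\le1$, we have $G_3\le x\Lambda G_2\le G_2^{3/2}$. For $1<x\le2$, we have $G_j\asymp\min\{\Lambda,1/(x-1)\}^j$ for $j=1,2,3$. For $x>2$, $G_3$ is bounded. So the cluster always contributes at most $CA^{-1/2}s_t^3+CA$ to $\mu_3(t)$.

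At any time, all but two clusters together contribute $O(1)$, and the base contributes $O(\log^2t)=o(s_t^3)$. Hence $\mu_3(t)=o(s_t^3)$. This implies (1.4), and so $Z_n$ converges in law to $N(0,1)$.

Now take $t=(1+A/B)t_k$. Cluster $k$ contributes $O(B^2/A)$ to $s_t^2$, so $s_t\asymp B$. Consider its species with $\lambda=\Lambda$. At least one of them is unobserved with probability at least $ce^{-A^2\sqrt m}$. These events are independent over $k$ and their probabilities have an infinite sum, so infinitely many occur. Each occurrence lowers $\zeta_t$ by at least $\Lambda\ge cAa_ts_t$.

The number of singletons among these species has mean $o(s_t)$, and is eventually at most $s_t$. By (2.11), all other species eventually contribute at most $2a_ts_t$. Since $A\to\infty$, (2.8) and Lemma 3 give $\liminf Z_n/a_n=-\infty$ a.s.

## APPENDIX: PROOFS OF LEMMAS

PROOF OF LEMMA 1. For $u\le t$, conditioning on $\Pi_i(u)$ gives

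$$E\{Y_i(t)\mid\Pi_i(u)\}=e^{-(t-u)p_i}Y_i(u),$$

a fact implicit in identity (A.1) of [15]. Also $\operatorname{Cov}(Y_i(t),N_w)=\min(w,t)p_ie^{-tp_i}$.

For a set $\mathcal A$ of species, let $q_{\mathcal A}(t)=\sum_{\mathcal A}p_ie^{-tp_i}$ and $W_t^{\mathcal A}=\sum_{\mathcal A}Y_i(t)-q(t)(N_t-t)$. Then

$$\begin{aligned}\operatorname{Cov}(W^{\mathcal A}_u,W^{\mathcal A}_t)={}&uq_{\mathcal A}(t)-u^2q_{\mathcal A}'(t)\\&-u\{q(t)q_{\mathcal A}(u)+q(u)q_{\mathcal A}(t)-q(u)q(t)\}.\end{aligned}\tag{A.1}$$

When $\mathcal A$ contains all species, this equals $uq(t)\{1-q(u)\}-u^2q'(t)$. That quantity is $\sigma_t^2$ at $u=t$, and it lies between 0 and $(u/t)\sigma_t^2$ because $q(u)\ge q(t)$. The correlation bound follows.

Next, $t\mu_k'=k\mu_k-\mu_{k+1}$ gives $t(\sigma_t^2)'=\sigma_t^2+2q\mu_2-\mu_3$. Therefore

$$t\tau'(t)=\frac12-\frac{q\mu_2}{\sigma_t^2}+\frac{\mu_3}{2\sigma_t^2}.$$

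It remains to use $\mu_2\le\sigma_t^2$ and $q\le1/4$. □

PROOF OF LEMMA 2. (i) Apply (2.10) with $t=u$ and $H=L$.

(ii) For an irregular block, $e^{L/8}<s_{u/2}\le\sqrt u$. This forces $\ell\le2m$, and

$$\tau(u)-\tau(u/2)\ge L/9\ge c\,\underline\sigma_m/m^{11}.$$

If $u\in[2^h,2^{h+1}]$, the clock advances by at least this amount on $[2^{h-1},2^{h+1}]$. Hence at most $Cm^{11}e^m/\underline\sigma_m$ dyadic intervals contain such a point $u$. Within one of them, $\tau(u)=\log u-\ell$ ranges over an interval of length at most $2m+1$, which allows $O(m^2)$ blocks. Each block has $O(m^{11})$ grid points.

(iii) The path of $Y_i$ drifts down at rate $p_i$ until the first observation, jumps to 1, and drops to 0 at the second observation. Its downward variation on $[t',t'']$ is $D_i=D_i'+D_i''$, where $D_i'=p_i\int_{t'}^{t''}I\{\Pi_i(t)=0\}\,dt$ and $D_i''$ indicates that the second observation falls in $(t',t'']$. Direct integration gives

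$$Ee^{D_i'/2}-1=e^{-t'p_i}\{1-e^{-(t''-t')p_i/2}\}\le ED_i'.$$

Also $Ee^{D_i''/2}-1\le ED_i''$. By the Cauchy–Schwarz inequality,

$$\log Ee^{D_i/4}\le ED_i=\int_{t'}^{t''}p_i(1+tp_i)e^{-tp_i}\,dt. \tag{A.2}$$

On a cell, the sum of the right side over heavy species is at most $2L^{-1}\int\mu_3(t)\,dt/t\le C\sigma/m$, by (2.9). Hence $P\{\sum_{\text{heavy}}D_i>\sigma\}\le e^{-\sigma/5}$, which is summable over all cells. □

PROOF OF LEMMA 3. With $n=N_t$,

$$n(\widehat Q_n-Q_n)=W_t-(N_t-t)\{Q_n-q(t)\}.$$

Rosenthal's inequality gives

$$E|t\{Q_{N_t}-q(t)\}|^8\le C(\mu_2^4+\mu_8)\le C\sigma_t^8\log^6t.$$

So $t|Q_{N_t}-q(t)|=O(\sigma_tt^{1/4})$ a.s. along the integers. This extends to real $t$, since $Q_{N_t}$ is monotone and $t|q'(t)|\le1$. Eventually $|N_t-t|\le\sqrt t\log t$, so the numerator of (1.2) is $W_t+O(\sigma_tt^{-1/5})$.

Let $|n-t|\le\sqrt t\log t$ and $j\in\{1,2\}$. If $tp_i\le20\log t$, the binomial and Poisson probabilities of $j$ observations have ratio $1+O(t^{-1/3})$. The other species contribute $O(1/t)$ to both means. Thus the squared denominator of $Z_n$ is $\sigma_t^2\{1+O(t^{-1/3})\}$.

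For $\widehat Z_n$, fix a block. The count $F_j(N_u)$ is a sum of independent indicators with mean $\mu_j(u)/j!$. The number of species whose first, second or third observation falls in the block is another such sum, with mean $O(\sigma^2/m)$ by (2.9). By Bernstein's inequality, both are within $\sigma^2/m$ of their means, except with the summable probability $C\exp(-c\sigma^2/m^2)$. Also $\mu_j$ varies by $O(\sigma^2/m)$ over the block. Hence eventually $j!F_j(N_t)=\mu_j(t)+O(\sigma^2/m)$, and the squared denominator of $\widehat Z_{N_t}$ is $\sigma_t^2\{1+O(1/m)\}$. □

PROOF OF LEMMA 4. Let $\theta=(y,\dots,y)$ and $\gamma_i=E|U_i|^3e^{2y|U_i|}$. Tilt the law of each $U_i$ by $e^{\theta\cdot U_i}$. We have $(E|U_i|^2)^{3/2}\le\gamma_i\le K_0y^{-3}$ and $Ee^{\theta\cdot U_i}\ge1$. With $\Gamma_i=\operatorname{Cov}U_i$, Taylor's formula therefore gives

$$\log Ee^{\theta\cdot U_i}=\tfrac12\theta^\top\Gamma_i\theta+O(y^3\gamma_i).$$

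It also shows that the tilted mean, covariance and third absolute central moment are $\Gamma_i\theta+O(y^2\gamma_i)$, $\Gamma_i+O(y\gamma_i)$ and $O(\gamma_i)$. Summing, $Ee^{\theta\cdot S}\asymp e^{dy^2/2}$, and the tilted sum has mean $\theta+O(1/y)$ and covariance $I_d+O(y^{-2})$.

For a standardized sum of independent vectors, the error of normal approximation over convex sets is at most a dimensional constant times the sum of the third absolute moments [3]. Here that error is $O(y^{-3})$. Every cube of side $1/y$ thus has tilted probability $O(y^{-d})$. For $d=1$, the interval $(y,y+1/y]$ has tilted probability at least $c/y$.

Now undo the tilt. This interval gives the lower bound. For the upper bound, cover the orthant by cubes with corners $(y+z+k_j/y)_{j\le d}$, $k_j\ge0$. On such a cube, $e^{-\theta\cdot S}\le\exp(-dy^2-yz-\sum_jk_j)$, and the resulting geometric series gives the claim.

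Finally, if $d=1$ and $\operatorname{Var}S<1$, add an independent normal variable of variance $1-\operatorname{Var}S$, divided into sufficiently many independent pieces. This reduces a tail probability by at most a factor 2. □

PROOF OF LEMMA 5. (i) By independent marking, split each $\Pi_i$ with $p_i>e_m^{-1/2}$ into independent Poisson processes with rates at most $e_m^{-1/2}$. Such species are heavy in every block of the epoch, so they enter $V$ only through $N$. Each process now contributes to $V_t/\sigma$ a term

$$U=Y/\sigma-h(X-\lambda),\qquad h=q(t)/\sigma.$$

Here $X$ is Poisson with mean $\lambda\le te_m^{-1/2}$, and $Y$ is either 0 or some $Y_i(t)$ with $|Y_i(t)|\le2L$.

The function $G(x)=|x|^3\exp(\ell^{11}|x|)$ satisfies $G(x+x')\le G(2x)+G(2x')$. For the first parts,

$$\sum EG(2Y/\sigma)\le CLs_t^2/\sigma^3\le C\ell^{-11}.$$

For the second parts, $h^2t\le C$, so both $h\le1/\sigma$ and $h\sqrt\lambda\le Ce_m^{-1/4}$ are at most $\ell^{-11}$. A Poisson variable satisfies

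$$E|X-\lambda|^3e^{\vartheta|X-\lambda|}\le C\lambda(1+\sqrt\lambda)\qquad\text{if }\vartheta\max(1,\sqrt\lambda)\le2.$$

This follows by direct summation when $\lambda\le1$, and from the bounded exponential moments of $(X-\lambda)/\sqrt\lambda$ otherwise. Hence $\sum EG(2h(X-\lambda))\le Ch^2t\,\ell^{-11}\le C\ell^{-11}$.

(ii) Apply (A.1) to the set $\mathcal A$ of species that are not heavy. On the diagonal it reads $uq_{\mathcal A}(1-2q)-u^2q'_{\mathcal A}+uq^2$, which increases with $\mathcal A$. Thus $\operatorname{Var}V_u\le\sigma^2$. The derivative of (A.1) in either time argument $w$ is at most $C(\mu_1+\mu_2+\mu_3)(w)/w$ in absolute value. By (2.9), for $t',t$ in the block,

$$\operatorname{Var}(V_t-V_{t'})+|\operatorname{Cov}(V_u,V_t-V_{t'})|\le C\sigma^2|\tau(t)-\tau(t')|. \tag{A.3}$$

For $1\le j\le j_0=\lceil2\log_2\sigma\rceil$, divide the block into $2^j$ intervals of equal clock length. Let $\Delta_j$ be the largest absolute increment of $V/\sigma$ across one of them. Let $\Delta_*$ be the largest oscillation of $V/\sigma$ within an interval of level $j_0$. Then

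$$\sup_t|V_t-V_u|/\sigma\le\sum_j\Delta_j+\Delta_*.$$

Put $r_j=2Mj^3$. For an interval $[t',t]$ of level $j$, consider the four variables $\{\pm V_u\pm r_j(V_t-V_{t'})\}/\sigma$. By (A.3), their variances are at most $1+Cj^62^{-j}/m\le1+Cy^{-2}$. Since $r_j\le C\ell^3$ and $y^2\le C\ell$, part (i) bounds their moment sums in Lemma 4 by $C\ell^{-2}\le Cy^{-3}$. Consequently,

$$P\{|V_u|/\sigma+r_j\Delta_j>y+j/y\}\le C2^je^{-j}\psi(y).$$

Likewise $P\{|V_u|>y\sigma\}\le C\psi(y)$. Outside these events, whose total probability is $O(\psi(y))$,

$$\frac{|V_u|}\sigma+M\sum_j\Delta_j\le\frac{|V_u|}\sigma+\sum_j\frac{y-|V_u|/\sigma+j/y}{2j^3}\le y+\frac1y.$$

It remains to bound $\Delta_*$. On an interval $[t',t'']$ of level $j_0$, the integral in (2.9) is bounded. Hence $q(t')-q(t'')\le C/t'$ and $(t''-t')q(t')\le C$. Let $\nu$ count the first observations of species in this interval. With $D_i$ as in (A.2), the oscillation of $V$ on the interval is at most

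$$CL\Big\{1+\nu+\sum_iD_i+q(t')(N_{t''}-N_{t'})+N_{t'}/t'\Big\}.$$

Each term in braces has a uniformly bounded exponential moment of order $1/4$. By the inequalities of Hölder and Markov,

$$P\{M\Delta_*>1/y\}\le C\sigma^2\exp(-c\ell^{11}/y)\le C\psi(y).$$

This proves the bound with $y+2/y$ in place of $y$ on the left. Since $\psi(y)\asymp\psi(y+2/y)$ and $\eta$ is arbitrary, the lemma follows. □
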